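# Pluralistic Curation Needs a Quorum: A Sharp Collapse Threshold for Generative Retraining with Finite Panels

Claude

*Autonomous unpublished manuscript*

## Abstract

A generative model retrained on its own outputs collapses when a single reward curates them. Falahati et al. (2026) showed that several rewards can prevent this, provided every round consults the whole population of curators. We ask what happens when each round consults only a random panel. Suppose each panelist selects from pools of $K$ candidates and supplies a share $\omega$ of the training set. We prove that time-averaged reward variance vanishes for every population and every initial model if and only if $\omega\ge (K-2)/(K-1)$. Hence $B$ panelists who curate all of the data can sustain diversity exactly when $(K-2)(B-1)\ge2$. The proof rests on a new inequality that bounds Bradley–Terry selection by a zero-sum game. Below the threshold and in the limit of weak rewards, the long-run law of the model is an explicit Dirichlet distribution. Finally, when all data are curated, sufficiently separated preference basins defeat every fixed panel size.

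## 1 Introduction

Generative models are increasingly trained on outputs of earlier models that people or reward models have selected. Ferbach et al. (2024) showed that repeated selection by one reward drives the variance of that reward to zero. Falahati et al. (2026) showed that a mixture of rewards behaves differently. Under their assumptions the model keeps mass on each preferred region, and as the regions separate, these masses approach the frequencies of the rewards.

Their update averages over the random choice of reward. This describes a pipeline that draws a new curator for each of infinitely many samples. In practice, a few annotators often produce much of a dataset (Geva et al., 2019), and an automated pipeline may use one or two reward models per generation. The population is then represented correctly on average, but not in any single round. *How many curators must share a round for pluralism to survive?*

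We answer this exactly. The answer depends on the size of the candidate pool, and each side of the threshold can be described. Appendix A discusses earlier work.

**Relevance to AI alignment.** Consulting stakeholders by lottery gives each group its fair expected influence. Our results show that this can still leave almost every generation of the model with almost no reward diversity. The failure occurs with unlimited samples and exact training, so more data from the same panel does not repair it.

Our contributions are as follows.

**(1) A sharp threshold.** If each panelist's share is at least $(K-2)/(K-1)$, the model collapses for all bounded rewards, output spaces and initial models (Theorem 1). For every smaller share, some population avoids collapse (Corollary 3).

**(2) The long-run law below the threshold.** For weak rewards, the model fluctuates according to a Dirichlet law whose concentration parameter vanishes at the threshold (Theorem 2).

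**(3) The cost of separation.** When all data are curated, two basins with reward gap $\Delta$ need a panel of size of order $\log\Delta$. We locate this transition with its exact constant (Theorem 4).

## 2 Retraining with Finite Panels

We keep the selection rule and the exact maximum-likelihood update of Falahati et al. (2026). We change who curates each round, and we allow some data to stay uncurated.

### 2.1 Retraining Dynamics

**Setup.** A *population* consists of bounded measurable rewards $r_1,\dots,r_M$ on an output space $\mathcal X$, with frequencies $q_i>0$ summing to one. The model at round $t$ is a probability measure $p_t$, and $p_0$ is arbitrary.

**Selection.** A curator with reward $r$ sees $K\ge2$ independent samples from the model and keeps one, chosen with probability proportional to $e^{r}$.

**Definition 1 (Bradley–Terry weights).** Under model $p$, the kept sample has density
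$$H^{K,r}_p(x)=\mathbb E\,\frac{Ke^{r(x)}}{e^{r(x)}+\sum_{j=1}^{K-1}e^{r(Y_j)}}$$
with respect to $p$, where the $Y_j$ are independent with law $p$.

**Panels.** Each round draws $B\ge1$ curators, whose types $I_{t,1},\dots,I_{t,B}$ are independent with law $q$ and independent of the past. Each supplies a share $\omega\in(0,1/B]$ of the training set. The remaining share $1-B\omega$ consists of uncurated samples from $p_t$.

**Retraining.** The next model is the law of the training set:
$$p_{t+1}=W_t\,p_t,\qquad W_t=1+\omega\sum_{j=1}^B\big(H^{K,r_{I_{t,j}}}_{p_t}-1\big).\tag{1}$$
We call $\omega=1/B$ *full curation*. Letting $B\to\infty$ under full curation recovers the update of Falahati et al. (2026, Lemma 1).

**Definition 2 (Collapse).** Let $V(p)=\sum_iq_i\operatorname{Var}_p(r_i)$. The process *collapses* if $\frac1T\sum_{t<T}V(p_t)\to0$ almost surely. It *stays diverse* if the lower limit of this average is almost surely positive.

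**Reward space.** The multiplier $W_t$ depends on $x$ only through $z=(r_1(x),\dots,r_M(x))$. We therefore regard $p_t$ as an element of $\mathcal P(Z)$, the probability measures on a compact set $Z\subset\mathbb R^M$, with the weak topology. Then $(p_t)$ is a Markov chain on a compact metric space. We write
$$\Lambda_p(z)=\mathbb E\big[\log W_t(z)\mid p_t=p\big],\qquad \omega_K=\frac{K-2}{K-1}.$$

## 3 Theoretical Results

The collapse argument has three steps. (i) When $\omega\ge\omega_K$, the growth rate $\Lambda_p(z)$ is at most the payoff of $z$ against $p$ in a symmetric zero-sum game. (ii) In an ergodic regime, surviving outputs have nonnegative average growth. (iii) The average model earns zero against itself, so the bound in (i) must be tight, and this forces zero variance. We then turn to smaller shares and to large reward gaps. All proofs are in Appendix B.

### 3.1 Curation Is Dominated by a Zero-Sum Game

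The weight $H^{K,r}_p$ is a polynomial of degree $K-1$ in $p$. At the share $\omega_K$, the logarithm of one curator's multiplier has an upper bound that is linear in $p$.

**Lemma 1 (Pool inequality).** *Let $K\ge3$. For every bounded reward $r$, model $p$ and output $x$,*
$$\log\Big(1+\omega_K\big(H^{K,r}_p(x)-1\big)\Big)\le \mathbb E_{Y\sim p}\log\frac{(K-1)e^{r(x)}+e^{r(Y)}}{e^{r(x)}+(K-1)e^{r(Y)}}.$$
*Equality holds when $p$ is a point mass.*

The integrand changes sign when $x$ and $Y$ are exchanged. To extend the bound to panels, define the odd functions
$$\phi_2(d)=\tanh\frac d2,\qquad \phi_K(d)=\frac1{\omega_K}\log\frac{(K-1)e^d+1}{e^d+K-1}\quad(K\ge3).$$

**Lemma 2 (Zero-sum domination).** *If $\omega\ge\omega_K$, then for all $p$ and $z$,*
$$\Lambda_p(z)\le\int A(z,y)\,p(dy),\qquad A(z,y):=B\omega\sum_iq_i\,\phi_K(z_i-y_i)=-A(y,z).$$

### 3.2 Collapse at and above the Threshold

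A *long-run law* is a weak limit point of the occupation measures $\frac1T\sum_{t<T}\delta_{p_t}$. The *barycenter* of a law $\mu$ on models is $\bar p_\mu=\int p\,\mu(dp)$. The next lemma adapts a standard tool of stochastic persistence theory (Schreiber et al., 2011) to a continuum of outputs.

**Lemma 3 (Long-run growth rates).** *For any $K$, $B$ and $\omega$:*

*(a) Almost surely, every long-run law $\nu$ is stationary and satisfies $\int\Lambda_p(z)\,\nu(dp)\le0$ for all $z\in\operatorname{supp}p_0$.*

*(b) Every ergodic stationary law $\mu$ satisfies $\int\Lambda_p(z)\,\mu(dp)\ge0$ for all $z\in\operatorname{supp}\bar p_\mu$.*

**Theorem 1 (Universal collapse).** *If $\omega\ge\omega_K$, the process collapses for every population and every initial model. Moreover, for fixed $K,B,\omega,q$,*
$$\mathbb E\,\frac1T\sum_{t<T}V(p_t)\longrightarrow0$$
*uniformly over initial models and over rewards with a common bound.*

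No assumption on the reward landscape is needed. For example, suppose $r_1$ is larger by at least $d>0$ on one basin than on another, and the basins have masses $a_t$ and $b_t$. Then $V(p_t)\ge q_1d^2a_tb_t$. So the rounds in which both masses exceed a given positive level have density zero.

### 3.3 A Dirichlet Law below the Threshold

Now let $\omega<\omega_K$. We consider weak rewards on which the population mostly disagrees:
$$r_i=\eta\,u_i+\eta^2g,\qquad \sum_iq_iu_i\equiv0,$$
where $u_1,\dots,u_M,g$ are bounded and $\eta>0$ is small. For each $\eta$, the pair $(u,g)$ is a linear change of coordinates on reward space. We use these coordinates and take $Z=\operatorname{supp}p_0$, which does not depend on $\eta$. Put
$$\beta=\frac{K-1}K,\qquad \gamma=\beta(\omega_K-\omega),\qquad \theta=2\Big(\frac{\omega_K}{\omega}-1\Big),$$
$$v(p)=\sum_iq_i\operatorname{Var}_p(u_i),\qquad \Phi(p)=\mathbb E_p\,g+\frac\gamma2\,v(p).$$

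**Theorem 2 (Dirichlet law).** *Let $\omega<\omega_K$, and suppose the concave function $\Phi$ has a unique maximizer $p^*$ in $\mathcal P(Z)$. Then $p^*$ is supported on a set $S$ of at most $M$ points. Let $\mathsf D$ be the Dirichlet law on $\mathcal P(S)$ with parameters $(\theta p^*(z))_{z\in S}$.*

*For every continuous $F:\mathcal P(Z)\to\mathbb R$ there are deterministic numbers $e(\eta)$, tending to zero as $\eta\to0$, such that almost surely*
$$\limsup_{T\to\infty}\Big|\frac1T\sum_{t<T}F(p_t)-\int F\,d\mathsf D\Big|\le e(\eta).$$
*In particular, the upper and lower limits of $\frac1T\sum_{t<T}V(p_t)$ are both*
$$\eta^2\Big(\frac{\theta}{\theta+1}\,v(p^*)+o(1)\Big).$$

A finite panel therefore has two effects. First, it moves the average model. Up to $O(\eta^3)$, the function $\eta^2\Phi$ equals
$$\gamma\sum_iq_i\log\mathbb E_pe^{r_i}+(1-\gamma)\sum_iq_i\,\mathbb E_pr_i,$$
so larger shares shift weight from Nash welfare to utilitarian welfare. Second, a single generation retains on average only the fraction $\theta/(\theta+1)$ of the variance of the average model.

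**Corollary 3 (Sharp threshold).** *Fix $K$, $B$ and $\omega$. Some population and initial model stay diverse if and only if*
$$\omega<\frac{K-2}{K-1}.$$
*Otherwise all of them collapse. Under full curation, the condition is $(K-2)(B-1)\ge2$. With one curator per round, it says that the uncurated share exceeds $1/(K-1)$.*

### 3.4 Separation Works against a Finite Panel

We next use the plateau model of Falahati et al. (2026), with equal gaps. There are two rewards, with frequencies $q\le\frac12$ and $1-q$. The initial model is carried by disjoint basins $S_1$ and $S_2$, each of positive mass. Reward $r_i$ equals $\Delta>0$ on $S_i$ and $0$ on the other basin.

Let $a_t=p_t(S_1)$. Let $\lambda_i$ be the value of $\Lambda_p$ on $S_i$ when $p$ is concentrated on the other basin.

**Lemma 4 (Two-basin criterion).** *If $\lambda_1,\lambda_2>0$, the process stays diverse. If $\lambda_i<0$, then $a_t$ converges almost surely to $0$ or $1$, and $p_t(S_i)\to0$ with positive probability.*

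**Theorem 4 (Panel size under separation).** *Consider the plateau model under full curation.*

*(a) If $(1-q)^B\Delta>\log K$, then $a_t$ converges almost surely to $0$ or $1$. If $q^B\Delta>\log K$, both limits have positive probability.*

*(b) Fix $K$ and $q$, and let $B,\Delta\to\infty$ along a sequence with $(1-q)^B\Delta\to c\in[0,\infty)$. Far enough along the sequence, the process stays diverse if $c<\log(qK)$, and $a_t$ converges almost surely to $0$ or $1$ if $c>\log(qK)$.*

With infinite pools and panels, large gaps bring $a_t$ close to $q$. With finite ones, a basin can gain at most a factor $K$ per round, while it loses a factor of order $e^{\Delta}$ whenever it is rare and its supporters miss the panel. For $q>1/K$, the critical panel size is
$$B=\frac{\log\Delta}{\log\frac1{1-q}}+O(1).$$

## 4 Worked Examples

These examples are calculations, and no simulations were run.

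**(E1) Retained diversity.** The table gives the fraction $\theta/(\theta+1)$ of Theorem 2 under full curation. A zero marks a pair for which Theorem 1 applies.

| | $B=1$ | $B=2$ | $B=3$ | $B=4$ | $B=10$ |
|---|---|---|---|---|---|
| $K=2$ | 0 | 0 | 0 | 0 | 0 |
| $K=3$ | 0 | 0 | 1/2 | 2/3 | 8/9 |
| $K=4$ | 0 | 2/5 | 2/3 | 10/13 | 34/37 |
| $K=10$ | 0 | 14/23 | 10/13 | 46/55 | 142/151 |

For two equal groups with $K=4$ and $B=3$, the long-run law of $a_t$ tends to the uniform law on $[0,1]$ as the gap shrinks.

**(E2) The threshold at every gap.** In the plateau model, the weight $H$ of a basin with zero mass is
$$h_+=\frac K{1+(K-1)e^{-\Delta}}\quad\text{or}\quad h_-=\frac K{1+(K-1)e^{\Delta}},$$
under its own reward or the other reward respectively. These satisfy $\frac1{1-h_-}-\frac1{h_+-1}=\omega_K$. For $B=1$ and $q=\frac12$, it follows that
$$\lambda_1=\lambda_2=\tfrac12\log\big(1+(h_+-1)(1-h_-)\,\omega\,(\omega_K-\omega)\big).$$
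By Lemma 4 and Theorem 1, this population stays diverse exactly when $\omega<\omega_K$, whatever the gap.

**(E3) Time averaging is necessary.** Let $\mathcal X=\mathbb Z/n\mathbb Z$ and $r_i(x)=(x-i)\bmod n\in\{0,\dots,n-1\}$, with uniform frequencies. Take $B=1$, $\omega<1$ and $p_0$ of full support. With $h_+$ evaluated at $\Delta=1$,
$$\Lambda_{\delta_x}(x+1)\ge\tfrac{n-1}n\log\big(1+\omega(h_+-1)\big)+\tfrac1n\log(1-\omega),$$
which is positive for large $n$. By Lemma 3(a), $p_t$ then almost surely converges to no point mass.

If $V(p_t)\to0$, then $\max_xp_t(x)\to1$, and the bound $W_t\ge1-\omega$ eventually prevents the leading output from changing. Hence $\limsup V(p_t)>0$ almost surely. When also $\omega\ge\omega_K$, the model is nearly degenerate in almost all rounds but never settles.

## 5 Conclusion

A diverse population of curators can protect a self-consuming model only if no panelist supplies too much of a round's data. For equal shares, the exact limit is $(K-2)/(K-1)$. Below it, survival still depends on the rewards, and under full curation strong disagreement calls for larger panels.

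Our analysis assumes independent panels, equal shares and exact retraining. Theorem 1 gives no rate, and Theorem 2 is a weak-reward limit. The threshold for unequal shares remains open.

## Impact Statement

This work is theoretical. It identifies a way in which fair sampling of curators can still remove minority preferences from a model.

# Appendix

**Appendix map.** Earlier work is discussed in Appendix A, and the results are proved in Appendix B.

## A Related Work

**Curated retraining.** Ferbach et al. (2024) introduced the selection model and proved collapse for one reward. Falahati et al. (2026) treat the infinite-panel mixture, mainly with infinite pools. Zhao et al. (2025) add independent preference noise to each candidate. Falahati et al. (2025) let two fixed curators act in sequence, and Wei et al. (2026) let preferences respond to the model. We know of no earlier threshold for the number of curators per round.

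**Fluctuating selection.** For $K=\infty$ and $B=1$, update (1) is the lottery model of Chesson and Warner (1981), with $\omega$ as the death rate. There, coexistence is possible for every $\omega<1$. This is the storage effect; see also Ellner and Hairston (1994). Our threshold tends to this classical one as $K\to\infty$. With a finite pool, selection is frequency dependent, and Theorem 1 shows that it cancels the storage effect on the whole interval $[\omega_K,1]$, for every reward landscape.

**Stationary laws.** Beta and Dirichlet laws are known for diffusion models of fluctuating selection (Gillespie, 1978; Hatfield and Chesson, 1989; Hofbauer and Imhof, 2009). The last step in the proof of Theorem 2 is that classical computation. What the theorem adds is the dependence on $K$ and the convergence of the discrete process's long-run laws on an arbitrary output space. Lemmas 3 and 4 follow the invasion-rate method, as developed by Schreiber et al. (2011).

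**Zero-sum dynamics.** For $K=2$, update (1) is a random zero-sum replicator map. The tendency of discrete zero-sum replicator maps to approach the boundary goes back to Akin and Losert (1984). Laslier and Laslier (2013) found a distinction between two and three candidates in a tournament urn. Lemma 1, which brings zero-sum reasoning to pools of every size, appears to be new.

## B Proofs

### B.1 Notation

| Symbol | Meaning |
|---|---|
| $K,\ B,\ \omega$ | Pool size, panel size, share of one panelist |
| $H^i_p$ | Abbreviation for $H^{K,r_i}_p$ |
| $W$ | The random multiplier (1) at a given model $p$ |
| $\Lambda_p(z)$ | $\mathbb E\log W(z)$ |
| $\bar p_\mu$ | Barycenter of a law $\mu$ on $\mathcal P(Z)$ |

### B.2 Standing Facts

By Definition 1, $H^i_p(z)$ is positive, jointly continuous in $(p,z)$, and strictly increasing in $z_i$. It has $p$-mean one, and its logarithmic derivative in $z_i$ is at most one.

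The multiplier $W$ is a convex combination of $1$ and the $H^i_p$. Hence $\log W$ is uniformly bounded and $1$-Lipschitz in $\|z\|_\infty$, and the chain $(p_t)$ is Feller.

Besides the ergodic theorem, ergodic decomposition and standard martingale results, we use the following.

- **Descartes' rule for power series** (Pólya and Szegő, 1976, Part V, Chapter 1). A nonzero real entire function has at most as many positive zeros as its Taylor coefficients at zero have sign changes.
- **Echeverría's theorem** (Ethier and Kurtz, 1986, Chapter 4, Theorem 9.17), in this special case. Let $\mathcal L$ generate a stochastic differential equation with polynomial coefficients that preserves a simplex. If a law $\nu$ on the simplex satisfies $\int\mathcal L\psi\,d\nu=0$ for all smooth $\psi$, then $\nu$ is stationary.
- **Uniqueness.** A diffusion on $\mathbb R^n$ with bounded Lipschitz drift and constant positive definite covariance has at most one stationary law.

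### B.3 Proofs

#### Proof of Lemma 1

Put $k=K-1\ge2$ and $w_j=e^{r(Y_j)-r(x)}$, and let $\bar w=\frac1k\sum_{j=1}^kw_j$. Define
$$f(w)=1+\frac{k^2-1}{1+kw}=k\,\frac{k+w}{1+kw}.$$
Since $H^{K,r}_p(x)=\mathbb E\frac{k+1}{1+k\bar w}$ and $\omega_K=\frac{k-1}k$, we have $1+\omega_K(H_p^{K,r}(x)-1)=\frac1k\mathbb Ef(\bar w)$. The lemma is therefore equivalent to
$$\mathbb Ef(\bar w)\le\exp\mathbb E\log f(w_1).\tag{2}$$
Equality holds when $w_1$ is constant.

*Step 1: reduction to two points.* By weak continuity, we may assume that $w_1$ takes values in a finite set. The left side of (2) equals
$$1+(k^2-1)\int_0^\infty e^{-\tau}\big(\mathbb Ee^{-\tau w_1}\big)^k\,d\tau,$$
so it is convex in the law of $w_1$. The laws with a given value of $\mathbb E\log f(w_1)$ form a polytope whose vertices have at most two atoms. It suffices to treat these vertices.

Let $w_1$ equal $w$ with probability $s$ and $w'>w$ with probability $1-s$. Put $\delta=w'-w$ and $b=1+kw'$, so that $b-k\delta=1+kw>0$. The left side of (2) is the Bernstein polynomial
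$$P(s)=1+(k^2-1)\sum_{j=0}^k\binom kj\frac{s^j(1-s)^{k-j}}{b-j\delta}.$$
Let $c=\log(P(1)/P(0))>0$. We must show that
$$D(s):=P(0)e^{cs}-P(s)\ge0\quad\text{on }[0,1].$$
Note that $D(0)=D(1)=0$.

*Step 2: $D$ has at most two positive zeros.* Taking forward differences of $j\mapsto1/(b-j\delta)$ gives
$$P^{(j)}(0)=(k^2-1)\,\frac{k!}{(k-j)!}\,\frac{j!\,\delta^j}{b(b-\delta)\cdots(b-j\delta)},\qquad1\le j\le k.$$
Therefore
$$\frac{P^{(j)}(0)}{P^{(j-1)}(0)}=\frac{j(k+1-j)\delta}{b-j\delta},\qquad 2\le j\le k.$$
For $j=1$, the left side is at most the right side, because $P(0)\ge(k^2-1)/b$.

The right side exceeds $c$ exactly where the concave quadratic $j(k+1-j)\delta-c(b-j\delta)$ is positive. So the indices $j\in\{1,\dots,k\}$ at which the left side exceeds $c$ form an interval, possibly empty.

Let $t_j=P^{(j)}(0)/(c^jP(0))$. This sequence starts at $t_0=1$, increases on that interval, is nonincreasing elsewhere, and vanishes for $j>k$. Hence $\{j:t_j>1\}$ is an interval. The Taylor coefficients of $D$ are $P(0)c^j(1-t_j)/j!$, so they have at most two sign changes. Descartes' rule proves the claim.

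*Step 3: $D'(1)<0$.* Write $P(1)=1+y$ and $P(0)=1+y'$, where $0<y'<y<k^2-1$. Then
$$P'(1)=k(k^2-1)\Big(\frac1{b-k\delta}-\frac1{b-(k-1)\delta}\Big)=\frac{ky(y-y')}{y+(k-1)y'}.$$
Also $(y-y')/c=\int_0^1(1+y)^\tau(1+y')^{1-\tau}d\tau$. Thus $D'(1)=c(1+y)-P'(1)$ is negative exactly when
$$\int_0^1(1+y)^\tau(1+y')^{1-\tau}\,d\tau>\frac{(1+y)\big(y+(k-1)y'\big)}{ky}.\tag{3}$$
As functions of $y'\in[0,y]$, the left side is concave and the right side is affine. They agree at $y'=y$. So it is enough to prove (3) at $y'=0$, where it reads
$$(1+y)\log(1+y)-ky<0.$$
This expression is convex in $y$ and vanishes at $y=0$. At $y=k^2-1$ it equals $k^2(2\log k-k+1/k)$, which is negative because $\log k<\sinh(\log k)$. This proves (3).

*Step 4: conclusion.* We have $D(1)=0$, $D'(1)<0$, and $D(s)\to\infty$ as $s\to\infty$. So $D$ has a zero in $(1,\infty)$, and by Step 2 it has none in $(0,1)$. It is positive just to the left of $1$, hence on all of $(0,1)$. ∎

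#### Proof of Lemma 2

Fix $p$ and $z$, and let $X_j=\omega(H_p^{I_j}(z)-1)$. These variables are independent and identically distributed, and they take finitely many values. Both $1+X_1$ and $1+\sum_jX_j$ are positive.

Let $L(\tau)=\mathbb Ee^{-\tau X_1}$. We use $\log y=\int_0^\infty(e^{-\tau}-e^{-\tau y})\frac{d\tau}\tau$ and Bernoulli's inequality $1-L^B\le B(1-L)$, valid for all $L\ge0$. They give
$$\Lambda_p(z)=\int_0^\infty e^{-\tau}\big(1-L(\tau)^B\big)\frac{d\tau}\tau\le B\,\mathbb E\log(1+X_1)=B\sum_iq_i\log\big(1+\omega(H^i_p(z)-1)\big).$$

For $K=2$, apply $\log(1+x)\le x$ and the identity $H^i_p(z)-1=\int\phi_2(z_i-y_i)\,p(dy)$.

For $K\ge3$, concavity shows that $\omega^{-1}\log(1+\omega x)$ is nonincreasing in $\omega\in(0,1]$ for each $x>-1$. Together with Lemma 1, this gives
$$\log\big(1+\omega(H^i_p(z)-1)\big)\le\frac\omega{\omega_K}\log\big(1+\omega_K(H^i_p(z)-1)\big)\le\omega\int\phi_K(z_i-y_i)\,p(dy).$$
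Summing over $i$ completes the proof. ∎

#### Proof of Lemma 3

For continuous $F$, the strong law for bounded martingale differences gives
$$\frac1T\sum_{t<T}\big(F(p_{t+1})-\mathbb E[F(p_{t+1})\mid p_t]\big)\to0\quad\text{a.s.}$$
Apply this to a countable dense set of functions $F$. By the Feller property, almost surely every long-run law is stationary.

The same strong law gives
$$\frac1T\sum_{t<T}\big(\log W_t(z)-\Lambda_{p_t}(z)\big)\to0\quad\text{a.s.}\tag{4}$$
By the Lipschitz bound, (4) holds for all $z\in Z$ simultaneously. If $U$ is the open sup-norm ball of radius $\delta$ about $z$, that bound also gives
$$e^{-\delta T}\,p_0(U)\prod_{t<T}W_t(z)\le p_T(U)\le e^{\delta T}\prod_{t<T}W_t(z).\tag{5}$$

(a) Let $z\in\operatorname{supp}p_0$. Then $p_0(U)>0$ and $p_T(U)\le1$, so (4) and (5) give $\limsup\frac1T\sum_{t<T}\Lambda_{p_t}(z)\le\delta$. Let $\delta\to0$ and use the continuity of $p\mapsto\Lambda_p(z)$.

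(b) Start the chain with law $\mu$, and suppose $\int\Lambda_p(z)\,\mu(dp)<-\delta$ for some $\delta>0$. The ergodic theorem, (4) and (5) give $p_T(U)\to0$ almost surely. By stationarity, $\bar p_\mu(U)=\mathbb E\,p_T(U)$ for all $T$. Hence $\bar p_\mu(U)=0$, and $z\notin\operatorname{supp}\bar p_\mu$. ∎

#### Proof of Theorem 1

By Lemma 2, the continuous function
$$G(p,z)=\int A(z,y)\,p(dy)-\Lambda_p(z)$$
is nonnegative. Let $\mu$ be an ergodic stationary law with barycenter $\bar p$. Antisymmetry of $A$ and Lemma 3(b) give
$$\iint G(p,z)\,\mu(dp)\,\bar p(dz)=\iint A\,d\bar p\,d\bar p-\iint\Lambda_p(z)\,\mu(dp)\,\bar p(dz)\le0.$$
So $G$ vanishes on $\operatorname{supp}\mu\times\operatorname{supp}\bar p$.

For $\mu$-almost every $p$, we have $p\in\operatorname{supp}\mu$ and $p(\operatorname{supp}\bar p)=1$. For such $p$, antisymmetry gives
$$0=\int G(p,z)\,p(dz)=-\mathbb E\int\log W\,dp.$$
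Every panel has $\int W\,dp=1$. By Jensen's inequality, $\int\log W\,dp\le0$, with equality only if $W=1$ $p$-almost everywhere. Thus equality holds for every panel of positive probability.

A panel consisting entirely of type $i$ has probability $q_i^B>0$, so $H^i_p=1$ $p$-almost everywhere. Since $H^i_p$ is strictly increasing in $z_i$, we get $\operatorname{Var}_p(r_i)=0$. This holds for every $i$, so $\int V\,d\mu=0$.

By ergodic decomposition, $\int V\,d\nu=0$ for every stationary law $\nu$. Lemma 3(a) and compactness now give collapse.

For uniformity, let $R$ bound the rewards in absolute value and take $Z=[-R,R]^M$. Allow the initial model to depend on $T$. By the Feller property, every limit point of the expected occupation measures is stationary, and so it gives $V$ integral zero. ∎

#### Proof of Theorem 2

Use the inner product $\langle u,u'\rangle=\sum_iq_iu_iu_i'$ and its norm. A tilde denotes centering under $p$, so $v(p)=\mathbb E_p|\tilde u|^2$. All error terms below are uniform in $p$ and $z$.

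*Step 1: the support of $p^*$.* Suppose $h\in L^\infty(p^*)$ satisfies $\mathbb E_{p^*}h=0$ and $\mathbb E_{p^*}[hu]=0$. Then $\Phi((1+sh)p^*)$ is affine in $s$ near zero, so uniqueness of the maximizer forces $h=0$.

Thus $h\mapsto(\mathbb E_{p^*}h,\mathbb E_{p^*}[hu])$ is injective. Its range has dimension at most $M$, because $\sum_iq_iu_i=0$. Hence $|S|\le M$, and the vectors $u(z)$, $z\in S$, are affinely independent.

*Step 2: expansion.* Expanding Definition 1 to second order gives
$$H^i_p=1+\beta\tilde r_i+\tfrac12\beta^2\omega_K\big(\tilde r_i^{\,2}-\operatorname{Var}_p(r_i)\big)+O(\eta^3).$$
Let $\sigma^2=B\omega^2\beta^2\eta^2$ and
$$\ell_p(z)=\frac{\tilde g(z)}{\beta\omega}+\frac\theta4\big(|\tilde u(z)|^2-v(p)\big)-\frac{v(p)}2.$$
The panelists are independent, $\sum_iq_i\tilde u_i=0$, and $\omega_K/\omega=1+\theta/2$. Therefore $W-1=O(\eta)$ and
$$\begin{aligned}
\mathbb E[W(z)-1]&=\sigma^2\big(\ell_p(z)+\tfrac12|\tilde u(z)|^2+O(\eta)\big),\\
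\mathbb E[(W(z)-1)(W(y)-1)]&=\sigma^2\big(\langle\tilde u(z),\tilde u(y)\rangle+O(\eta)\big),\\
\Lambda_p(z)&=\sigma^2\big(\ell_p(z)+O(\eta)\big).
\end{aligned}\tag{6}$$
For any two models $p$ and $p'$,
$$\mathbb E_{p'}\ell_p=\frac{\Phi(p')-\Phi(p)}{\beta\omega}+\frac\theta4\big|\mathbb E_{p'}u-\mathbb E_pu\big|^2-\frac{v(p)}2.$$
Consequently, every law $\mu$ on models satisfies
$$\int\big(\mathbb E_{p^*}\ell_p-\mathbb E_{\bar p_\mu}\ell_p\big)\,\mu(dp)=\frac{\Phi(p^*)-\Phi(\bar p_\mu)}{\beta\omega}+\frac\theta4\big|\mathbb E_{p^*}u-\mathbb E_{\bar p_\mu}u\big|^2.\tag{7}$$

*Step 3: limit laws live on $\mathcal P(S)$.* Let $\mathcal N_\eta$ be the deterministic set of stationary laws that satisfy the inequality in Lemma 3(a). Suppose $\nu_\eta\in\mathcal N_\eta$ converges to $\nu$ along a sequence $\eta\to0$. By compactness and Lemma 3(a), it suffices to prove $\nu=\mathsf D$.

For each ergodic component $\mu$ of $\nu_\eta$, Lemma 3(b) gives $\int\mathbb E_{\bar p_\mu}\Lambda_p\,\mu(dp)\ge0$. We also have $\int\mathbb E_{p^*}\Lambda_p\,\nu_\eta(dp)\le0$. Average (7) over the components, and use (6) and the concavity of $\Phi$. This gives
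$$\Phi(p^*)-\Phi(\bar p_{\nu_\eta})=O(\eta).$$
Hence $\bar p_\nu=p^*$, and $\nu$ is carried by the simplex $\mathcal P(S)$. Passing to the limit also gives
$$\int\mathbb E_{p^*}\ell_p\,\nu(dp)\le0.\tag{8}$$
If $|S|=1$, this already shows $\nu=\mathsf D$. Assume $|S|\ge2$.

*Step 4: the limiting diffusion.* On $\mathcal P(S)$, consider
$$dp(z)=p(z)\Big[\big(\ell_p(z)+\tfrac12|\tilde u(z)|^2\big)dt+\langle\tilde u(z),d\mathsf B_t\rangle\Big],$$
where $\mathsf B$ is a standard Brownian motion for our inner product. The coefficients are polynomial and sum to zero over $z\in S$. A coordinate that starts at zero stays there, and a positive one satisfies
$$d\log p(z)=\ell_p(z)\,dt+\langle\tilde u(z),d\mathsf B_t\rangle.\tag{9}$$
So the diffusion preserves the relative interior of every face. Let $\mathcal L$ be its generator.

For $z\in S$, choose a continuous function $\chi_z$ on $Z$ whose restriction to $S$ is the indicator of $z$. For smooth $\psi$, put $\Psi(p)=\psi((\mathbb E_p\chi_z)_{z\in S})$. By (6) and Taylor's theorem, $\sigma^{-2}\,\mathbb E[\Psi(Wp)-\Psi(p)]$ converges uniformly to a continuous function that equals $\mathcal L\psi$ on $\mathcal P(S)$.

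Each $\nu_\eta$ is stationary, so $\int\mathcal L\psi\,d\nu=0$. By Echeverría's theorem, $\nu$ is stationary for the diffusion.

*Step 5: no mass on proper faces.* For $J\subseteq S$, let $\nu_J$ be $\nu$ conditioned on $\{\operatorname{supp}p=J\}$, whenever this event has positive probability. Each $\nu_J$ is stationary.

Start the diffusion from $\nu_J$ and fix $z\in J$. By stationarity, $(\log p_t(z)-\log p_0(z))/t\to0$ in probability. By (9), this ratio is bounded in $L^2$ for $t\ge1$ and has mean $\int\ell_p(z)\,\nu_J(dp)$. That mean is therefore zero.

Now (7) shows that $\int\mathbb E_{p^*}\ell_p\,\nu_J(dp)\ge0$. The inequality is strict when $J\ne S$, because then $\bar p_{\nu_J}\ne p^*$. By (8), $\nu=\nu_S$.

*Step 6: identification.* Fix $z_0\in S$. For $z\ne z_0$, let $\xi_z=\log(p(z)/p(z_0))$ and $d_z=u(z)-u(z_0)$. By Step 1, the Gram matrix $C_{zy}=\langle d_z,d_y\rangle$ is positive definite.

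By (9), $\xi$ has covariance $C$ and drift
$$\ell_p(z)-\ell_p(z_0)=\text{const}_z-\tfrac\theta2\langle d_z,\mathbb E_pu\rangle.$$
This is the derivative of $\Phi/(\beta\omega)$ in the direction $\delta_z-\delta_{z_0}$, so it vanishes at $p^*$. The drift therefore equals
$$\frac\theta2\sum_{y\ne z_0}C_{zy}\big(p^*(y)-p(y)\big)=\frac12(C\nabla U)_z,\qquad U(\xi)=\theta\sum_{y\in S}p^*(y)\log p(y).$$
This is a Langevin diffusion, whose unique stationary law has density proportional to $e^{U(\xi)}$. Since $d\xi=dp/\prod_{y\in S}p(y)$, that law is $\mathsf D$.

For the last assertion, note that $V=\eta^2v+O(\eta^3)$. The Dirichlet covariance formula gives $\int v\,d\mathsf D=\frac\theta{\theta+1}v(p^*)$. ∎

#### Proof of Corollary 3

Theorem 1 covers $\omega\ge\omega_K$. If $\omega<\omega_K$, take two equally frequent rewards and two outputs of positive initial mass. Let $u$ equal $(1,-1)$ on the first output and $(-1,1)$ on the second, and let $g=0$.

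If the first output has mass $a$, then $v=4a(1-a)$. So $\Phi$ is uniquely maximized at $a=\frac12$, where $v=1$. By Theorem 2, the process stays diverse for small $\eta$.

The two special cases follow by substituting $\omega=1/B$ and by noting that $1-\omega_K=1/(K-1)$. ∎

#### Proof of Lemma 4

Suppose $\lambda_1,\lambda_2>0$. If the time average of $V(p_t)=\Delta^2a_t(1-a_t)$ has lower limit zero, some long-run law is carried by $a\in\{0,1\}$. Let it give mass $s$ to $a=0$. A basin of full mass has growth rate zero, so Lemma 3(a) gives $s\lambda_1\le0$ and $(1-s)\lambda_2\le0$. This is impossible.

Now suppose $\lambda_1<0$; the case $\lambda_2<0$ is symmetric. Let $W^{(1)}$ be the value of $W$ on $S_1$. At $a=0$ we have $\mathbb E(W^{(1)})^s=1+s\lambda_1+o(s)$. By continuity, there are $s,\delta,\rho\in(0,1)$ such that $\mathbb E(W^{(1)})^s\le\rho$ whenever $a\le\delta$.

Let $\tau$ be the first time that $a_t>\delta$. Then $a_{t\wedge\tau}^s$ is a supermartingale, and
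$$\Pr(\tau<\infty)\le(a_0/\delta)^s,\qquad\mathbb E[a_t^s;\tau>t]\le\rho^t.$$
So from any $a_0\le\delta':=2^{-1/s}\delta$, we have $a_t\to0$ with probability at least $\frac12$.

A panel consisting entirely of type 2 acts continuously and strictly decreases every $a\in(0,1)$. Hence, for each $\zeta>0$, a fixed number of such panels takes every $a\le1-\zeta$ below $\delta'$. The probability that $a_t\to0$ is therefore bounded away from zero over initial values in $[0,1-\zeta]$.

By Lévy's zero–one law, $a_t\to0$ almost surely on the event that $a_t\le1-\zeta$ infinitely often. Taking $\zeta=1/n$ for all $n$ shows that $a_t$ converges to $0$ or $1$. ∎

#### Proof of Theorem 4

Let $N\sim\operatorname{Bin}(B,q)$, and let $h_\pm$ be as in (E2). Under full curation,
$$\lambda_1=\mathbb E\log\Big(\frac NBh_++\Big(1-\frac NB\Big)h_-\Big).$$
The formula for $\lambda_2$ has $1-q$ in place of $q$. Since $h_+>h_-$ and $q\le\frac12$, we have $\lambda_2\ge\lambda_1$. Also
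$$1<h_+\le K,\qquad e^{-\Delta}\le h_-\le Ke^{-\Delta}.$$

(a) Separating the event $N=0$ gives $\lambda_1\le\log K-(1-q)^B\Delta$. In the same way, $\lambda_2\le\log K-q^B\Delta$. Apply Lemma 4.

(b) The event $N=0$ contributes $-(1-q)^B(\Delta+O(1))$ to $\lambda_1$, and this tends to $-c$.

On the event $1\le N<qB/2$, the logarithm has absolute value at most $\log(BK)$. This event has probability exponentially small in $B$, so its contribution vanishes.

On the event $N\ge qB/2$, the argument of the logarithm lies in $[q/2,K]$. Since $N/B\to q$ in probability, $h_+\to K$ and $h_-\to0$, this contribution tends to $\log(qK)$.

Hence $\lambda_1\to\log(qK)-c$. Lemma 4 and the inequality $\lambda_2\ge\lambda_1$ complete the proof. ∎
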